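# Short Identifiability Proofs for Multivariate Spatio-Temporal Regression with an Application to Contiguity Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper simplifies the proof of the identifiability theorem of Nishii, Ohta and Tanaka (2026) for the multivariate general nesting spatio-temporal (MGNST) model. Under the original hypotheses, a single identity gives the spatial error matrix and the innovation covariance in closed form, without the four-term expansion of the precision matrix.

For row-standardized weights with unequal column sums, the precision matrix can be avoided altogether. Summing the error equation over the regions turns it into an ordinary regression with an uncorrelated error. This second argument covers every case of the theorem in which the weights are symmetric before standardization. For such weights, the original linear-independence condition holds exactly when two neighboring regions have different degrees.

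## 1. Introduction

Regional outcomes are often modeled jointly, with dependence running between neighbors, between periods, and between responses. The coefficients of such a model can be interpreted only if the distribution of the data determines them.

For a single response, this question has been studied extensively. Lee (2004) used a rank condition on the regressors and the spatially lagged mean. Preinerstorfer and Pötscher (2017, Lemma 4.2) and Martellosio (2022, Proposition 3.2) identified the spatial coefficient from the covariance matrix, on intervals determined by real eigenvalues of the weight matrix $W$. Lee and Yu (2016, Lemma 4) need no such interval when $I_n$, $W+W'$, and $W'W$ are linearly independent; see Martellosio (2022, Section 3.3.3). Yang and Lee (2017) studied identification in multivariate spatial autoregressive systems.

The closest work is Nishii, Ohta and Tanaka (2026), whose theorem consists of two propositions. The first identifies the mean parameters by a rank condition. The second identifies the error parameters when $I_n$, $W$, $W'$, and $W'W$ are linearly independent. We know of no shorter earlier proof than the one in their Appendix A.

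The present paper makes three contributions. First, we prove both propositions at full strength. For the second, the original proof expands two precision matrices into four Kronecker terms each and derives four matrix equations. We replace this calculation with one identity, which also gives the parameters explicitly. The original proof is already short and ours starts from the same precision matrix, so the saving in this generality is modest. For the first proposition we only restate the standard argument.

Second, we give a different proof for row-standardized weights with unequal column sums. It uses neither a precision matrix nor a comparison of coefficients, and it recovers the spatial error matrix from a least-squares coefficient.

Third, we show that for symmetric neighbor relations, unequal column sums are equivalent to the original hypothesis. The regression proof therefore loses no generality in the usual contiguity setting.

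Section 2 explains both ideas for one response. Section 3 states the multivariate results, Section 4 examines particular weight matrices, and Section 5 concludes. The proofs are in the appendices and use no cited result.

## 2. Background on Spatial Error Models

The univariate spatial error model is

$$
u=\lambda Wu+\epsilon,\qquad E(\epsilon)=0,\qquad \operatorname{Cov}(\epsilon)=\sigma^2I_n. \tag{1}
$$

Its precision matrix, $\sigma^{-2}(I_n-\lambda W')(I_n-\lambda W)$, is quadratic in $\lambda$. So are the moment equations of Kelejian and Prucha (1999).

One way to remove the quadratic term is to apply a linear functional that vanishes on $W'$ and $W'W$. The left factor of the precision matrix then drops out. Applying a functional block by block, as we do below, is a standard device in the linear algebra of tensor products.

Another way is to sum Eq. (1) over the regions. Let $\mathbf 1$ be the $n$-vector of ones. If $W\mathbf 1=\mathbf 1$, then $\mathbf 1'\epsilon$ has the same covariance with every entry of $u$, and is therefore uncorrelated with every contrast of $u$. The same property of row standardization is used to remove time effects from spatial panels (Lee and Yu, 2010). We have not seen it used to derive the identification formula in Proposition 3.

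## 3. Multivariate Spatio-Temporal Regression

### 3.1. The MGNST model

Stack $K$ responses on $n$ regions as $y=(y_1',\ldots,y_K')'$. For $K\times K$ matrices $R=(\rho_{k\ell})$ and $\Lambda$, put

$$
S_R=I_{Kn}-R\otimes W,\qquad S_\Lambda=I_{Kn}-\Lambda\otimes W.
$$

**The MGNST model** is

$$
S_R\,y=X\beta+u,\qquad S_\Lambda u=\epsilon,\qquad E(\epsilon)=0,\qquad \operatorname{Cov}(\epsilon)=\Sigma\otimes I_n. \tag{2}
$$

The design matrix $X:Kn\times p$ contains the covariates and the previous period's responses, so $\beta$ includes the temporal autoregressive coefficients. All moments are conditional on $X$.

A parameter $\theta=(R,\Lambda,\beta,\Sigma)$ is admissible if $S_R$ and $S_\Lambda$ are nonsingular and $\Sigma$ is positive definite. Unless stated otherwise, $W$ is any known real $n\times n$ matrix. This includes the original setting, in which $W$ is row-standardized and both determinants are positive.

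### 3.2. Identifiability of the model parameters

Fix a true value $\theta_0$. A component is *identifiable* if it takes its true value at every admissible $\theta$ that gives $y$ the same mean and covariance as $\theta_0$. This implies identifiability from the distribution of $y$, whether or not it is Gaussian.

The next two propositions form the theorem of Nishii, Ohta and Tanaka (2026).

**Proposition 1**: (Identifiability of $R$ and $\beta$)
Write the true mean of $y$ as $\mu_0=(\mu_{1,0}',\ldots,\mu_{K,0}')'$, and set

$$
G_{\mu_0}=I_K\otimes[\,W\mu_{1,0},\ldots,W\mu_{K,0}\,]:Kn\times K^2.
$$

The pair $(R,\beta)$ is identifiable whenever $[\,G_{\mu_0},X\,]$ has rank $K^2+p$.

**Proposition 2**: (Identifiability of $\Lambda$ and $\Sigma$)
Assume that $(R,\beta)$ is identifiable. The pair $(\Lambda,\Sigma)$ is then identifiable whenever $I_n$, $W$, $W'$, and $W'W$ are linearly independent over $\mathbb R$.

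The assumption on $(R,\beta)$ serves only to determine the positive definite matrix

$$
V=\operatorname{Cov}(u)=S_R\operatorname{Cov}(y)S_R'=S_\Lambda^{-1}(\Sigma\otimes I_n)(S_\Lambda')^{-1}. \tag{3}
$$

It therefore suffices to recover $(\Lambda,\Sigma)$ from $V$ and $W$.

### 3.3. Identification by regression on regional totals

Define the totals of the errors, the totals of their spatial lags, and their difference by

$$
s=(I_K\otimes\mathbf 1')u,\qquad q=(I_K\otimes\mathbf 1'W)u,\qquad d=q-s.
$$

All covariances among these $K$-vectors are determined by $V$ and $W$.

**Proposition 3**: (Regression formula for $\Lambda$ and $\Sigma$)
If $W\mathbf 1=\mathbf 1$ and $W'\mathbf 1\ne\mathbf 1$, then $\operatorname{Cov}(q,d)$ is nonsingular and

$$
\Lambda=I_K-\operatorname{Cov}(d)\operatorname{Cov}(q,d)^{-1},\qquad
\Sigma=\frac1n\operatorname{Cov}(s-\Lambda q). \tag{4}
$$

In particular, $(\Lambda,\Sigma)$ is identifiable whenever $(R,\beta)$ is.

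Thus $(I_K-\Lambda)^{-1}$ is the population least-squares coefficient of $q$ on $d$. Appendix A proves Propositions 1–3, each independently of the others.

## 4. Analysis of Spatial Weight Matrices

### 4.1. Symmetric neighbor relations

Let $C=(c_{ij})$ be a symmetric nonnegative matrix with positive row sums, or degrees, $h_1,\ldots,h_n$. Let $W=(c_{ij}/h_i)$. Row-standardized contiguity and inverse-distance weights have this form.

**Proposition 4**: (Equivalent conditions on $W$)
For such $W$, the following are equivalent.

- (a) $I_n$, $W$, $W'$, and $W'W$ are linearly independent.
- (b) $W\ne W'$.
- (c) There are regions $i,j$ with $c_{ij}>0$ and $h_i\ne h_j$.
- (d) $W'\mathbf 1\ne\mathbf 1$.

The proof is in Appendix B. For these weights, Proposition 3 therefore gives all of Proposition 2.

Nishii, Ohta and Tanaka (2026) checked (a) by computing a smallest singular value, whereas (c) can be checked on a map. On each of their queen-contiguity lattices, a corner cell with three neighbors touches an edge cell with five, so the condition holds.

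For $K\ge2$, the condition cannot simply be dropped. Suppose $W=W'$, and take $\Sigma=I_K$ and a small nonzero skew-symmetric $\Lambda$. Then $S_\Lambda'=S_{-\Lambda}$ commutes with $S_\Lambda$, and both have positive determinants. Hence $\Lambda$ and $-\Lambda$ give the same $V$.

### 4.2. Directed neighbor relations

For directed relations, Proposition 2 covers cases that Proposition 3 does not. Let $P$ be the $5\times5$ cyclic shift and $W=(P+P^2)/2$. All column sums equal one, and $W'W=(2I_5+P+P^{-1})/4$. In a linear relation among $W$, $W'$, $W'W$, and $I_5$, the terms in $P^2$, $P^{-2}$, $P$, and $I_5$ successively force all four coefficients to vanish. The hypothesis of Proposition 2 thus holds although $W'\mathbf 1=\mathbf 1$.

## 5. Conclusion and Discussion

The identifiability theorem for the MGNST model follows from two short observations. The mean parameters are coordinates of the mean vector, and the error parameters can be read from one factor of the precision matrix. For contiguity weights, an ordinary regression of regional totals can replace the second observation.

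These are population statements. A single cross-section provides only one realization of $(q,d)$, so Eq. (4) is not by itself an estimator. Whether it gives useful starting values when many periods are observed remains to be studied.

## Appendix A: Proofs of the Identifiability Propositions

**Proof of Proposition 1.** Any parameter with mean $\mu_0$ satisfies $\mu_0=(R\otimes W)\mu_0+X\beta$. The $k$-th block of $(R\otimes W)\mu_0$ is $\sum_\ell\rho_{k\ell}W\mu_{\ell,0}$. The entries of $R$ and $\beta$ are therefore the coordinates of $\mu_0$ in the linearly independent columns of $[\,G_{\mu_0},X\,]$, and so are unique. $\square$

**Proof of Proposition 2.** For $z=0,1$, linear independence allows us to choose a linear functional on $n\times n$ matrices with

$$
I_n\mapsto1,\qquad W\mapsto z,\qquad W'\mapsto0,\qquad W'W\mapsto0.
$$

Let $\Phi_z$ apply it to each $n\times n$ block, producing a $K\times K$ matrix. By Eq. (3), $V^{-1}=T-(\Lambda'\otimes W')T$ with $T=(\Sigma^{-1}\otimes I_n)S_\Lambda$. The blocks of $T$ lie in $\operatorname{span}\{I_n,W\}$, so those of $(\Lambda'\otimes W')T$ lie in $\operatorname{span}\{W',W'W\}$ and are sent to zero. Hence

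$$
\Phi_z(V^{-1})=\Phi_z(T)=\Sigma^{-1}(I_K-z\Lambda). \tag{5}
$$

Taking $z=0$ and then $z=1$ gives $\Sigma=\{\Phi_0(V^{-1})\}^{-1}$ and $\Lambda=I_K-\Sigma\,\Phi_1(V^{-1})$. $\square$

This completes the proof of the theorem at full strength.

**Proof of Proposition 3.** Put $e=(I_K\otimes\mathbf 1')\epsilon$. Summing $u=(\Lambda\otimes W)u+\epsilon$ over the regions gives $s=\Lambda q+e$, that is,

$$
(I_K-\Lambda)\,q=d+e. \tag{6}
$$

Since $W\mathbf 1=\mathbf 1$, the nonsingular matrix $S_\Lambda$ maps the subspace $\{a\otimes\mathbf 1:a\in\mathbb R^K\}$ onto itself. Thus $\operatorname{Cov}(u,e)=S_\Lambda^{-1}(\Sigma\otimes\mathbf 1)=B\otimes\mathbf 1$ for some $B:K\times K$, and

$$
\operatorname{Cov}(d,e)=(\mathbf 1'W\mathbf 1-\mathbf 1'\mathbf 1)\,B=0.
$$

Taking the covariance of Eq. (6) with $d$ now gives

$$
(I_K-\Lambda)\operatorname{Cov}(q,d)=\operatorname{Cov}(d).
$$

The right-hand side is positive definite, because $V$ is positive definite and $d=\{I_K\otimes(W'\mathbf 1-\mathbf 1)'\}u$ with $W'\mathbf 1-\mathbf 1\ne0$. So $\operatorname{Cov}(q,d)$ is nonsingular, and the formula for $\Lambda$ follows. Finally, $\operatorname{Cov}(s-\Lambda q)=\operatorname{Cov}(e)=n\Sigma$. $\square$

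## Appendix B: Conditions on the Weight Matrix

**Proof of Proposition 4.** Clearly (a) implies (b). If (c) fails, then $c_{ij}/h_i=c_{ji}/h_j$ for all $i,j$, so (b) implies (c).

Put $h=(h_1,\ldots,h_n)'$. By the symmetry of $C$,

$$
\sum_{i,j}c_{ij}\frac{(h_i-h_j)^2}{h_ih_j}
=2\sum_{i,j}c_{ij}\Big(\frac{h_j}{h_i}-1\Big)
=2h'(W'\mathbf 1-\mathbf 1).
$$

Under (c) the left-hand side is positive, which gives (d).

Under (d), the vectors $\mathbf 1$ and $W'\mathbf 1$ are distinct and both have sum $n$, so they are linearly independent. Suppose $a_0I_n+a_1W+a_2W'+a_3W'W=0$. Applying this matrix and its transpose to $\mathbf 1$ gives

$$
a_0+a_1=a_2+a_3=a_0+a_2=a_1+a_3=0.
$$

The relation is therefore $a_0(I_n-W)'(I_n-W)=0$. Since $W\ne I_n$, we have $a_0=0$, and then all four coefficients vanish. This proves (a). $\square$
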